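# Sharp remainder estimates for the optimal value function of box-constrained parabolic problems with a nondegenerate target

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a tracking problem for a semilinear parabolic equation with smooth coefficients and target, nonzero constant control bounds, and a perturbed initial state. We assume that the reference solution is unique and satisfies the second order sufficient condition. We also assume that the target is nondegenerate, as every constant target is for the heat equation. The Hessian of the optimal value function is then locally Hölder continuous with exponent 1/4, so the remainder of the second order expansion has order 9/4. This order is attained for a smooth target. No larger order holds for the class of heat equations on annuli with constant target and bounds. Without nondegeneracy the remainder may decay arbitrarily slowly relative to the square of the perturbation.

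**Keywords:** optimal control, sensitivity analysis, optimal value function, sublevel sets, lower bounds.

## 1. Introduction and assumptions

The initial state of a controlled diffusion usually comes from a measurement and carries an error $h$. An expansion of the optimal value in powers of $h$ predicts the effect of this error without solving a new problem. We ask how accurate such a prediction can be.

Bergounioux & Merabet (2000) obtained a second order expansion with remainder $o(\|h\|_{L^2}^2)$. They used the method of Bonnans (1998) and the polyhedricity of Haraux (1977) and Mignot (1976). Malanowski (2002), building on Malanowski & Tröltzsch (1999), proved Bouligand differentiability of the solutions and a uniform second order expansion. More recent work treats stability with respect to the initial state (Casas & Tröltzsch, 2022) and first order differentiability of the value (Kunisch & Priyasad, 2021; Domínguez Corella, Jork & Volkwein, 2024). To our knowledge, neither a rate nor a lower bound for the second order remainder is available.

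In neighbouring questions, rates are derived by *assuming* that the adjoint state is close to a switching value only on a small set. See Ulbrich (2003) and Schiela (2006) for Newton's method, and Pörner & Wachsmuth (2017) for regularization. Here we prove such a property from a condition on the data.

We borrow three ideas. The optimality system reduces to an equation of order two in time and four in space (see Gong, Hinze & Zhou, 2012). Sublevel sets are estimated by van der Corput's lemma (see Carbery, Christ & Wright, 1999). Our last example is built around a stationary solution on a long horizon, as in turnpike theory (Porretta & Zuazua, 2013).

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with boundary $\Gamma$ of class $C^{2+\gamma}$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. The state $y=y[u,g]$ solves
$$\partial_ty+Ay+f(y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=g. \tag{1.1}$$
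We denote by $\mathcal V(g)$ the optimal value of
$$\min\Big\{F(u,g)=\tfrac12\int_Q(y[u,g]-z_d)^2+\tfrac\alpha2\int_Qu^2\ \Big|\ u\in\mathcal K\Big\},\qquad \mathcal K=\{a\le u\le b\}. \tag{$\mathcal P_g$}$$
The standing assumptions are the following.

- **(H1)** $Ay=-\sum\partial_i(a_{ij}\partial_jy)+a_0y$ is uniformly elliptic, $a_{ij},a_0\in C^\infty(\overline\Omega)$ and $a_0\ge0$.
- **(H2)** $f\in C^\infty(\mathbb R)$ is nondecreasing and globally Lipschitz.
- **(H3)** $\alpha>0$, $z_d\in C^\infty(\overline Q)$, and $a<b$ are nonzero constants. Initial states belong to $X=W^{1,p_0}_0(\Omega)$, $N<p_0<\infty$.

Two further conditions are invoked when needed. For $c\in\{a,b\}$ set
$$\Phi_c(x,t,y)=y-z_d(x,t)+\alpha c\,\big(a_0(x)+f'(y)\big).$$

- **(H4)** *Nondegenerate target.* At each zero of $\Phi_c$ in $\overline Q\times\mathbb R$ we have $\partial_y\Phi_c\ne0$, and the local root $y_c(x,t)$ satisfies $\partial_ty_c+Ay_c+f(y_c)\neq c$ there.
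- **(H5)** $(\mathcal P_{\bar g})$ has a unique solution $\bar u$, and $F''_{uu}(\bar u,\bar g)$ is $L^2$-coercive on the critical cone.

The coercivity in (H5) is condition (3.23) of Bergounioux & Merabet (2000). Condition (H4) involves only the data. For the *heat equation* ($A=-\Delta$, $f=0$), (H5) always holds and (H4) says that $\partial_tz_d-\Delta z_d$ avoids the values $a$ and $b$. This is true of every constant target. For general $f$ and constant $a_0>0$, Sard's theorem gives (H4) for almost every constant target.

We measure perturbations in $L^m(\Omega)$. Here $m=2$ if $N\le3$, and $m$ is any finite number larger than $N/2$ if $N\ge4$. Our results are as follows.

1. Under (H1)–(H5), the remainder is $O(\|h\|_m^{9/4})$ for the value and $O(\|h\|_m^{9/8})$ for the control, for $h$ bounded in $X$ (Theorem 5.1).
2. Both orders are attained for a smooth target. Without (H4) there is no rate (Theorem 6.1).
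3. For the heat equation with constant target and bounds, both orders can be approached arbitrarily closely (Theorem 6.2). The annulus, the horizon and the lower bound depend on how closely.

Section 2 collects estimates for the state equation. Section 3 bounds the set where the adjoint state is near a switching value. Sections 4 and 5 contain the first and second order analysis, and Section 6 the examples.

## 2. State equation properties

We write $\|\cdot\|_r$ and $(\cdot,\cdot)$ for the $L^r$ norm and the $L^2$ product, on $Q$ or on $\Omega$. The letters $C$ and $\kappa$ denote large and small positive constants. We fix $s$ with
$$\max\{3,\ m,\ (N+2)/2\}<s<m(N+2)/N .$$

### 2.1. Classical estimates

The adjoint state $p=p[u,g]$ solves
$$-\partial_tp+A^*p+f'(y)p=y-z_d,\qquad p|_\Sigma=0,\qquad p(T)=0. \tag{2.1}$$
For $u\in\mathcal K$ and $g$ bounded in $X$, both $y$ and $p$ are bounded in $C^{\nu,\nu/2}(\overline Q)$ for some $\nu\in(0,1)$. For this fact and for Schauder estimates we refer to Ladyženskaja, Solonnikov & Ural'ceva (1968).

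Let $\partial_tz+Az+\varrho z=v$, $z|_\Sigma=0$, $z(0)=h$, where $\varrho\ge0$ is bounded. The Gaussian bound of Aronson (1968) and Young's inequality give
$$\|z\|_s\le C(\|v\|_s+\|h\|_m),\qquad \|z\|_\infty\le C(\|v\|_s+\|h\|_\infty), \tag{2.2}$$
$$\|z\|_2+\|z\|_{s/2}\le C\|v\|_{s/2}\quad\text{if }h=0. \tag{2.3}$$
If $h=0$, a Hölder norm of $z$ is also bounded by $C\|v\|_s$. The same statements hold for backward equations.

### 2.2. The linearized equations

The derivatives of $y$ and $p$ in the direction $(v,h)$ are the solutions $z=z_{v,h}$ and $q=q_{v,h}$, vanishing on $\Sigma$, of
$$\partial_tz+Az+f'(y)z=v,\qquad z(0)=h,$$
$$-\partial_tq+A^*q+f'(y)q=(1-pf''(y))z,\qquad q(T)=0$$
(Bergounioux & Merabet, 2000, Theorem 2.5 and Proposition 2.1). Define
$$Gv=q_{v,0},\qquad Bh=q_{0,h},\qquad H(h,k)=\int_Q(1-pf''(y))\,z_{0,h}z_{0,k}.$$
The operator $G$ is compact on $L^2(Q)$ and on $L^\infty(Q)$. Integration by parts shows that $G$ is symmetric and that
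$$(q_{v,h}(0),k)=(v,Bk)+H(h,k). \tag{2.4}$$

LEMMA 2.1 *Let $u,u'\in\mathcal K$, let $g,g'$ lie in a bounded subset of $X$, and put $d=\|u-u'\|_s+\|g-g'\|_m$. Mark by a prime the objects attached to $(u',g')$. Then:*

*(a) $\|y-y'\|_s+\|p-p'\|_\infty\le Cd$ and $\|q_{v,h}\|_\infty\le C(\|v\|_s+\|h\|_m)$;*

*(b) $\|q_{v,h}-q'_{v,h}\|_\infty\le Cd\,(\|v\|_\infty+\|h\|_\infty)$ and $\|(G-G')v\|_2\le Cd\,\|v\|_2$;*

*(c) $\|(B-B')h\|_2\le Cd\,\|h\|_m$ and $|(H-H')(h,k)|\le Cd\,\|h\|_m\|k\|_m$.*

Proof. Part (a) follows from (2.2), applied to the equations for $y-y'$, $p-p'$, $z$ and $q$. Hence $f'(y)$ and $pf''(y)$ change by $O(d)$ in $L^s$.

If $v$ and $h$ are bounded, so are $z'$ and $q'$. The equations for $z-z'$ and $q-q'$ then have right-hand sides of order $d$ in $L^s$, which gives the first part of (b). The second part follows by symmetry and interpolation.

If $v=0$ and $h\in L^m$, then $z'\in L^s$, and the right-hand sides are $O(d\|h\|_m)$ in $L^{s/2}$. Now (2.3) and Hölder's inequality give (c), because $s>3$. ■

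## 3. The optimal control problem

### 3.1. Optimality conditions

We have
$$F'(u,g)(v,h)=(p+\alpha u,v)+(p(0),h),\qquad F''_{uu}(v,v)=\alpha\|v\|_2^2+(Gv,v).$$
Every solution of $(\mathcal P_g)$ therefore satisfies
$$u=\min\{b,\max\{a,-p/\alpha\}\}. \tag{3.1}$$
Let $\chi$ be the indicator function of $\{a<-p/\alpha<b\}$, and let
$$Z=\{(x,t)\in\overline Q\mid -p(x,t)/\alpha\in\{a,b\}\}.$$
If $|Z|=0$, the critical cone is the subspace $\{v\in L^2(Q)\mid v=\chi v\}$.

### 3.2. The set where the adjoint state is near a switching value

In this subsection we assume (H1)–(H4) and fix $c\in\{a,b\}$. The triple $(u,y,p)$ is any solution of (1.1), (2.1), (3.1) with $\|g\|_X\le M$. Constants depend only on $M$ and the data.

Put $w=p+\alpha c$. The function $p$ is uniformly Hölder continuous and vanishes on $\Sigma$ and at $t=T$. Hence, for some $d_0>0$,
$$\{|w|\le\alpha|c|/2\}\subset Q_0:=\{(x,t)\in Q\mid \operatorname{dist}(x,\Gamma)\ge d_0,\ t\le T-d_0\}.$$
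By (3.1), $u$ is Hölder continuous. Thus, locally in $Q$, we have $y\in C^{2+\nu,1+\nu/2}$ and $w\in C^{4+\nu,2+\nu/2}$. Set
$$[w]=|w|+|D_{x,t}w|+|D^2_{x,t}w|+|D^3_xw|+|D^4_xw|.$$

LEMMA 3.1 *There is $\kappa>0$ such that $[w]\ge\kappa$ on $Q_0$.*

Proof. Otherwise there are solutions and points of $Q_0$ along which $[w]\to0$ and $(x,t,y)\to(x_0,t_0,y_0)$. Put $\Lambda=-\partial_tw+A^*w$. By (2.1),
$$\Lambda=\Phi_c(x,t,y)-f'(y)w. \tag{3.2}$$
Since $A^*-A$ has order at most one, the identity
$$(\partial_t+A)\Lambda=-\partial_t^2w+(A^*-A)\partial_tw+AA^*w$$
shows that $(\partial_t+A)\Lambda\to0$ at these points. So do $\Lambda$ and $\nabla\Lambda$. In particular $\Phi_c(x_0,t_0,y_0)=0$.

By (H4) we can solve (3.2) near these points as $y=Y(x,t,w,\Lambda)$, with $Y$ smooth and $Y(x,t,0,0)=y_c(x,t)$. Apply $\partial_t+A$ and the chain rule. Every term in which $w$ or $\Lambda$ is differentiated tends to zero, so
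$$(\partial_t+A)y\to(\partial_t+A)y_c(x_0,t_0).$$
By (3.1), $u\to c$. Equation (1.1) now gives $\partial_ty_c+Ay_c+f(y_c)=c$ at $(x_0,t_0)$, which contradicts (H4). ■

The higher derivatives of $w$ may blow up as $t\to0$, since $g$ is only in $X$. The next lemma controls this. Let $D_\rho=\{|\xi|<\rho,\ |\tau|<\rho^2\}$.

LEMMA 3.2 *Let $(x_0,t_0)\in Q_0$, let $r$ be small with $32r^2\le t_0$, and put $W(\xi,\tau)=r^{-4}w(x_0+r\xi,t_0+r^2\tau)$. Then $W=W_1+W_2$ on $D_2$, with*
$$\|W_1\|_{C^{12}(D_2)}\le Cr^{-4},\qquad \sup_{D_2}\,[W_2]\le Cr^\nu .$$

Proof. Write $y=y_1+y_2$, where $y_1$ solves the homogeneous equation $\partial_ty_1+Ay_1=0$ with initial value $g$. Since $y_1$ is bounded, in the variables $(\xi,\tau)$ it is bounded in every $C^n(D_3)$.

The function $y_2$ has zero initial value and a Hölder continuous right-hand side. The function $p$ solves a backward equation with a Hölder continuous right-hand side. So both are bounded in $C^{2+\nu,1+\nu/2}$ away from $\Sigma$, up to $t=0$. Let $T_y$ and $T_p$ be their Taylor polynomials of parabolic degree two at $(x_0,t_0)$. In the variables $(\xi,\tau)$, the differences $y_2-T_y$ and $p-T_p$ are $O(r^{2+\nu})$ in $C^{2+\nu,1+\nu/2}(D_3)$.

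Put $\tilde y=y_1+T_y$ and write
$$y-z_d-f'(y)p=S_1+S_2,\qquad S_1=\tilde y-z_d-f'(\tilde y)T_p .$$
Then $S_1$ is bounded in every $C^n(D_3)$, and $S_2=O(r^{2+\nu})$ in $C^{2+\nu,1+\nu/2}(D_3)$.

The rescaled adjoint equation has uniformly smooth coefficients and right-hand side $r^2(S_1+S_2)$. Take a cut-off $\psi\in C_c^\infty(D_3)$ equal to $1$ on $D_{5/2}$. Let $p_2$ solve the rescaled equation in $D_3$ with right-hand side $r^2\psi S_2$ and zero lateral and final data. Then $p_2=O(r^{4+\nu})$ in $C^{4+\nu,2+\nu/2}$.

The difference $p-p_2$ is bounded and has right-hand side $r^2S_1$ in $D_{5/2}$. It is therefore bounded in $C^{12}(D_2)$. Take $W_2=r^{-4}p_2$. ■

THEOREM 3.1 *Assume (H1)–(H4). For every $M$ there is $C$ such that every solution of (1.1), (2.1), (3.1) with $\|g\|_X\le M$ satisfies*
$$\big|\{|p+\alpha c|\le\varepsilon\}\big|\le C\varepsilon^{1/4}\qquad(\varepsilon>0,\ c\in\{a,b\}).$$
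*In particular $|Z|=0$.*

Proof. We may assume $\varepsilon\le\alpha|c|/2$. We use van der Corput's lemma: if $|\varphi^{(j)}|\ge\kappa$ on an interval and $j\geq1$, then $\{|\varphi|\le\varepsilon'\}$ has measure at most $C_j(\varepsilon'/\kappa)^{1/j}$ there.

Consider $W$ as in Lemma 3.2, with $r\le r_0\le1$. Rescaling multiplies a derivative of parabolic order $j\le4$ by $r^{j-4}\ge1$. So $[W]\ge\kappa$ at the points of $D_1$ that correspond to $Q_0$.

Consequently there are $\kappa_1>0$ and a fixed finite family of derivatives $\partial_e^j$ such that, at each such point, one of them satisfies $|\partial_e^jW|\ge\kappa_1$. Here either $j\le2$ and $e\in\mathbb R^{N+1}$, or $j\in\{3,4\}$ and $e$ is a spatial direction. Fix $r_0$ so small that $|\partial_e^jW_2|\le\kappa_1/8$ for all of them.

Put $\varepsilon'=\varepsilon r^{-4}$ and suppose first that $\varepsilon'<\min(1,\kappa_1)$. Then only the derivatives with $j\ge1$ matter on $\{|W|\le\varepsilon'\}$. Fix one of them. Cut each segment of $D_1$ parallel to $e$ into $O(r^{-1/2})$ pieces of length at most $\kappa_2r^{1/2}$.

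On each piece, $\partial_e^jW_1$ differs from its Taylor polynomial $P$ of degree $7$ by at most $Cr^{-4}(\kappa_2r^{1/2})^8$. This is at most $\kappa_1/8$ if $\kappa_2$ is small. Therefore
$$\{|\partial_e^jW|\ge\kappa_1\}\subset\{|P|\ge3\kappa_1/4\}\subset\{|\partial_e^jW|\ge\kappa_1/2\},$$
and the middle set is a union of boundedly many intervals.

Van der Corput's lemma and Fubini's theorem show that $\{|w|\le\varepsilon\}$ occupies a fraction at most
$$Cr^{-1/2}(\varepsilon')^{1/4}=Cr^{-3/2}\varepsilon^{1/4}$$
of the cylinder. For larger $\varepsilon'$ this bound is trivial.

Finally, cover $Q_0\cap\{t\ge32r_0^2\}$ by finitely many cylinders of radius $r_0$. For $r=2^{-i}r_0$ with $i\ge1$, cover the layer $Q_0\cap\{32r^2\le t<128r^2\}$ by $O(r^{-N})$ cylinders of radius $r$. This layer contributes at most $Cr^{1/2}\varepsilon^{1/4}$, and the sum over $i$ converges. ■

## 4. First order sensitivity results

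Fix $M>\|\bar g\|_X$ and consider the convex set
$$\mathcal B=\{g\in X\mid\|g\|_X\le M,\ \|g-\bar g\|_m\le\delta\}.$$
An index $g$ refers to the solution of $(\mathcal P_g)$, and a bar refers to $\bar g$. The next theorem uses the standard linearization argument; we include it to obtain the norms that we need.

THEOREM 4.1 *Assume (H1)–(H3), (H5) and $|\bar Z|=0$. If $\delta$ is small, the following holds for $g,g'\in\mathcal B$.*

*(i) $(\mathcal P_g)$ has a unique solution, and $\|u_g-u_{g'}\|_\infty+\|p_g-p_{g'}\|_\infty\le C\|g-g'\|_m$.*

*(ii) The operator $I+\alpha^{-1}G_g\chi_g$ has a uniformly bounded inverse on $L^\infty(Q)$ and on $L^2(Q)$. We set*
$$q_g[h]=(I+\alpha^{-1}G_g\chi_g)^{-1}B_gh,\qquad v_g[h]=-\alpha^{-1}\chi_g\,q_g[h].$$

*(iii) Let $g_\sigma=g+\sigma h$ describe a segment in $\mathcal B$, and abbreviate the index $g_\sigma$ to $\sigma$. Then $\frac{d}{d\sigma}\mathcal V(g_\sigma)=(p_\sigma(0),h)$. If $|Z_{\sigma_0}|=0$ and $\sigma,\sigma'\to\sigma_0$, then*
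$$\frac{p_{\sigma'}-p_\sigma}{\sigma'-\sigma}\to q_{\sigma_0}[h]\ \text{ and }\ q_\sigma[h]\to q_{\sigma_0}[h]\ \text{ uniformly},\qquad \frac{u_{\sigma'}-u_\sigma}{\sigma'-\sigma}\to v_{\sigma_0}[h]\ \text{ in }L^2(Q).$$

Proof. Suppose that $q\in L^2(Q)$ and $q+\alpha^{-1}\bar G\bar\chi q=0$. The direction $v=-\bar\chi q/\alpha$ is critical and $q=\bar Gv$. Hence $F''_{uu}(v,v)=\alpha\|v\|_2^2+(q,v)=0$. By (H5), $v=0$, and so $q=0$. The Fredholm alternative shows that $I+\alpha^{-1}\bar G\bar\chi$ is invertible on both spaces.

If $g_n\rightharpoonup\bar g$ in $X$, solutions of $(\mathcal P_{g_n})$ have a subsequence converging in $L^2(Q)$ to a solution of $(\mathcal P_{\bar g})$ (Bergounioux & Merabet, 2000, Theorem 4.1). By (H5) and Lemma 2.1(a), all optimal controls and adjoint states for $g\in\mathcal B$ tend to $\bar u$ in $L^s$ and to $\bar p$ in $L^\infty$ as $\delta\to0$.

Take solutions $u,u'$ for $g,g'\in\mathcal B$. Let $G_*,B_*$ be the averages of $G,B$ on the segment from $(u,g)$ to $(u',g')$. Let $\chi_*$ be the average of the indicator of $\{a<-\tilde p/\alpha<b\}$ as $\tilde p$ runs from $p$ to $p'$. Then
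$$u'-u=-\alpha^{-1}\chi_*(p'-p),\qquad (I+\alpha^{-1}G_*\chi_*)(p'-p)=B_*(g'-g). \tag{4.1}$$
Since $|\bar Z|=0$, we have $\chi_*\to\bar\chi$ in measure as $\delta\to0$. It follows that $G_*\chi_*\to\bar G\bar\chi$ in operator norm. On $L^\infty$ this is Lemma 2.1(a),(b). On $L^2$ it follows from Lemma 2.1(b) and the compactness of $\bar G$. This proves (i), where uniqueness is the case $g=g'$, and also (ii).

The same argument at $\sigma_0$, applied to (4.1), gives the limits in (iii). The formula for the derivative of $\mathcal V$ follows from (i) and
$$F(u_{\sigma'},g_{\sigma'})-F(u_{\sigma'},g_\sigma)\le\mathcal V(g_{\sigma'})-\mathcal V(g_\sigma)\le F(u_\sigma,g_{\sigma'})-F(u_\sigma,g_\sigma).\qquad■$$

## 5. Second order sensitivity analysis

### 5.1. The Hessian

In the setting of Theorem 4.1, define
$$\mathcal H_g(h,k)=(q_g[h](0),k)=H_g(h,k)-\alpha^{-1}(\chi_gq_g[h],B_gk).$$
The second equality is (2.4). Substituting $B_gk=(I+\alpha^{-1}G_g\chi_g)q_g[k]$ shows that $\mathcal H_g$ is symmetric.

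The direction $v_{\bar g}[h]$ is the stationary point of $v\mapsto F''(\bar u,\bar g)(v,h)^2$ on the critical subspace. Thus $\mathcal H_{\bar g}(h,h)$ is the value of the auxiliary quadratic problem of Bergounioux & Merabet (2000). We study the remainders
$$\mathcal R_{\mathcal V}(g,h)=\mathcal V(g+h)-\mathcal V(g)-(p_g(0),h)-\tfrac12\mathcal H_g(h,h),$$
$$\mathcal R_u(g,h)=\|u_{g+h}-u_g-v_g[h]\|_2 .$$

LEMMA 5.1 *For $g,g'\in\mathcal B$,*
$$(\mathcal H_{g'}-\mathcal H_g)(h,k)=\frac1\alpha\int_Q(\chi_g-\chi_{g'})\,q_{g'}[h]\,q_g[k]+O\big(\|g-g'\|_m\|h\|_m\|k\|_m\big).$$
*The last term vanishes if $f=0$.*

Proof. Put $q=q_g[k]$ and $q'=q_{g'}[h]$, so that $Bk=q+\alpha^{-1}G\chi q$ and $B'h=q'+\alpha^{-1}G'\chi'q'$. By the symmetry of $G$,
$$\begin{aligned}(\chi q,Bh)-(\chi'q',B'k)={}&\int_Q(\chi-\chi')qq'+\alpha^{-1}\big(\chi q,(G'-G)\chi'q'\big)\\&+\big(\chi q,(B-B')h\big)+\big(\chi'q',(B-B')k\big).\end{aligned}$$
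Apply Lemma 2.1 and Theorem 4.1. If $f=0$, then $G$, $B$ and $H$ do not depend on $g$. ■

### 5.2. The upper bound

THEOREM 5.1 *Assume (H1)–(H5) and let $M>\|\bar g\|_X$. There are $\delta>0$ and $C$ such that, for $g,g',g+h\in\mathcal B$ and $k,k'\in L^m(\Omega)$,*
$$|(\mathcal H_{g'}-\mathcal H_g)(k,k')|\le C\|g-g'\|_m^{1/4}\|k\|_m\|k'\|_m,$$
$$|\mathcal R_{\mathcal V}(g,h)|\le C\|h\|_m^{9/4},\qquad \mathcal R_u(g,h)\le C\|h\|_m^{9/8}.$$

Proof. By Theorem 3.1 every set $Z_g$ is null, so Theorem 4.1 applies. By its part (i), $\chi_g$ and $\chi_{g'}$ differ only where $p_g$ is within $C\|g-g'\|_m$ of $-\alpha a$ or $-\alpha b$. Theorem 3.1 then gives
$$\|\chi_g-\chi_{g'}\|_1\le C\|g-g'\|_m^{1/4}. \tag{5.1}$$
Since $\|q_g[k]\|_\infty\le C\|k\|_m$, Lemma 5.1 yields the first estimate. By Theorem 4.1(iii), the second derivative of $\mathcal V(g+\sigma h)$ is $\mathcal H_\sigma(h,h)$. Taylor's formula gives the second estimate.

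For the third, write $q_\sigma=q_\sigma[h]$. Then
$$(I+\alpha^{-1}G_0\chi_0)(q_\sigma-q_0)=(B_\sigma-B_0)h-\alpha^{-1}(G_\sigma-G_0)\chi_\sigma q_\sigma-\alpha^{-1}G_0(\chi_\sigma-\chi_0)q_\sigma .$$
By Lemma 2.1 and (5.1), the right-hand side is $O(\|h\|_m^{9/8})$ in $L^2$. Hence so are $q_\sigma-q_0$ and $v_\sigma[h]-v_0[h]$. Integrate over $\sigma\in[0,1]$. ■

REMARK 5.1 *For $N=2,3$ the theorem applies to every sequence $g_n\rightharpoonup\bar g$ in $X$ and gives the remainder $O(\|g_n-\bar g\|_2^{9/4})$. For the heat equation with a constant target it applies at every $\bar g$, so $\mathcal V$ is locally of class $C^{2,1/4}$ on all of $X$.*

### 5.3. A lower bound

Points entering the active set and points leaving it contribute to $\mathcal R_{\mathcal V}$ with opposite signs. A sign condition on $q_{\bar g}[h]$ rules out cancellation.

PROPOSITION 5.1 *Consider the heat equation under (H3). Suppose that $|\bar Z|=0$, that $-\bar p/\alpha<b$ on $\overline Q$, and that $h\in X$ satisfies $q_{\bar g}[h]>0$ on $\bar Z$. Put $\mu(\varepsilon)=|\{0<\bar u-a<\varepsilon\}|$. Then, for some $\kappa>0$ and all small $\sigma>0$,*
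$$\mathcal R_{\mathcal V}(\bar g,\sigma h)\ge\kappa\sigma^2\mu(\kappa\sigma),\qquad \mathcal R_u(\bar g,\sigma h)\ge\kappa\sigma\,\mu(\kappa\sigma)^{1/2}.$$

Proof. By compactness, $q_0[h]\ge3\kappa_0>0$ on a set $\mathcal N=\{|\bar p+\alpha a|<\rho\}$. By Theorem 4.1(iii), for small $\sigma$, both $q_\sigma[h]$ and the difference quotients of $\sigma\mapsto p_\sigma$ are at least $2\kappa_0$ on $\mathcal N$. Also $Z_\sigma\subset\mathcal N$, and $\chi_\sigma=\chi_0$ outside $\mathcal N$.

The sets $Z_\sigma$ are therefore pairwise disjoint, so all but countably many are null. Thus the Lipschitz function $\frac d{d\sigma}\mathcal V(g_\sigma)$ has derivative $\mathcal H_\sigma(h,h)$ almost everywhere.

Moreover $\chi_0-\chi_\sigma\ge0$, and it equals $1$ where $0<\bar u-a<2\kappa_0\sigma/\alpha$. Lemma 5.1 gives
$$(\mathcal H_\sigma-\mathcal H_0)(h,h)\ge4\alpha^{-1}\kappa_0^2\,\mu(2\kappa_0\sigma/\alpha).$$
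Integrating twice proves the first inequality.

Where $0<\bar u-a<\kappa_0\sigma/\alpha$, we have $u_\sigma-\bar u\ge-\kappa_0\sigma/\alpha$, whereas $\sigma v_0[h]\le-3\kappa_0\sigma/\alpha$. This proves the second inequality. ■

## 6. Sharpness of the exponents

Throughout this section $A=-\Delta$ and $f=0$, so (H5) holds. The perturbations lie on a fixed ray. The lower bounds therefore do not depend on the norm chosen for the initial state.

### 6.1. Smooth targets

THEOREM 6.1 *Let $\Omega$ be smooth, $a=-1$, $b=1$ and $\bar g=0$. Let $h$ be the positive first Dirichlet eigenfunction.*

*(i) For every small $\alpha>0$ there is $z_d\in C^\infty(\overline Q)$ satisfying (H4) such that, for small $\sigma>0$,*
$$\mathcal R_{\mathcal V}(\bar g,\sigma h)\ge\kappa\sigma^{9/4},\qquad \mathcal R_u(\bar g,\sigma h)\ge\kappa\sigma^{9/8}.$$

*(ii) Let $\alpha>0$, and let $\vartheta>0$ be nondecreasing with $\vartheta(0^+)=0$. There is $z_d\in C^\infty(\overline Q)$ such that $|\bar Z|=0$ and $\mathcal R_{\mathcal V}(\bar g,\sigma h)\ge\sigma^2\vartheta(\sigma)$ for small $\sigma>0$.*

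Proof. Take $S=\{|x-x_0|=\rho\}\times[t_1,t_2]\subset Q$ with $t_1<t_2$. Choose $\bar u\in C_c^\infty(Q)$ with $-1<\bar u\le0$ off $S$ and
$$\bar u=-1+\psi(|x-x_0|-\rho)+\beta(t)\quad\text{near }S.$$
Here $\psi,\beta\ge0$ are smooth, $\psi$ vanishes only at $0$, and $\beta$ vanishes exactly on $[t_1,t_2]$.

Set $z_d=y[\bar u,0]-\alpha(\partial_t\bar u+\Delta\bar u)$. Then $\bar p=-\alpha\bar u$, so $\bar u$ is optimal by convexity. We have $\bar Z=S$ and $\bar\chi=1$ almost everywhere.

Let $\lambda$ be the first eigenvalue. Separation of variables shows that $q_{\bar g}[h]$ is a positive multiple of $h(x)\sinh\big(\sqrt{\lambda^2+1/\alpha}\,(T-t)\big)$. So Proposition 5.1 applies.

For (i), take $\psi(\xi)=\xi^4$, so that $\mu(\varepsilon)\ge\kappa\varepsilon^{1/4}$. We have
$$\partial_tz_d-\Delta z_d=\bar u+\alpha(\Delta^2\bar u-\partial_t^2\bar u),$$
and the bracket equals $24$ on $S$. For small $\alpha$ this function takes its values in $(-1,1)$, which is (H4).

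For (ii), take $\psi$ so flat at $0$ that $\mu(\varepsilon)\ge\vartheta(\sqrt\varepsilon)^{1/2}$ for small $\varepsilon$. Then $\kappa\mu(\kappa\sigma)\ge\vartheta(\sigma)$ for small $\sigma$. ■

### 6.2. Constant data

The preceding target was designed to produce a fourth order contact with the bound. One might expect a better exponent when the target is constant, since the contact must then be produced by the initial state. This is not the case.

THEOREM 6.2 *Let $N\ge2$ and let $k\ge1$ be an integer. There exist an annulus $\Omega\subset\mathbb R^N$, a horizon $T$, constants $z_d$ and $a<0<b$, and functions $\bar g,h\in C^\infty(\overline\Omega)\cap X$ with the following property. For the heat equation with $\alpha=1$ and all small $\sigma>0$,*
$$\mathcal R_{\mathcal V}(\bar g,\sigma h)\ge\kappa\,\sigma^{\frac94+\frac1{2k}},\qquad \mathcal R_u(\bar g,\sigma h)\ge\kappa\,\sigma^{\frac98+\frac1{4k}}.$$
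*Thus none of the exponents of Theorem 5.1 can be increased, even for the class of heat equations with constant target and bounds.*

We first fix the data and prove three lemmas. For a small $\eta>0$, set
$$\ell=\pi/\sqrt2,\qquad R=\eta^{-2},\qquad \Omega=\{R-\ell<|x|<R+\ell\},\qquad T=1/\eta,$$
$$z_d=-\sinh(\pi/2),\qquad a=-1-\eta,\qquad b=2 .$$
Condition (H4) holds. By uniqueness, radial data give radial solutions. We regard these as functions of $\xi=|x|-R$ and $t$ on $\mathcal D=(-\ell,\ell)\times(0,T)$.

Norms now refer to $\mathcal D$ with the weight $(1+\xi/R)^{N-1}$. The Laplacian $-\Delta$ becomes
$$A_R=-\partial_\xi^2-(N-1)(R+\xi)^{-1}\partial_\xi .$$
Until the end of the construction, constants may depend on $k$ and $N$ but not on $\eta$.

LEMMA 6.1 *Let $z\in\mathbb R$, and let $U$ and $Y=z+\partial_tU+\partial_\xi^2U$ satisfy*
$$\partial_tY-\partial_\xi^2Y=U,\qquad U=Y=0\ \text{ at }\xi=\pm\ell,\qquad U(T)=0,\qquad |\partial_\xi U|+|\partial_\xi Y|\le C .$$
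*Let $(u,y,p)$ be optimal for the operator $A_R$, the target $z$, the initial state $Y(0)$, and a nonempty closed convex set of controls $\mathcal C\subset L^2(\mathcal D)$. Then*
$$\|y-Y\|_2+\|p+U\|_\infty\le C\big(\operatorname{dist}_{L^2}(U,\mathcal C)+\eta^{3/2}\big).$$

Proof. Let $\mathcal S$ be the solution operator of $\partial_t+A_R$ with zero initial and boundary data. Energy estimates and $H_0^1(-\ell,\ell)\subset L^\infty$ show that $\mathcal S:L^2\to L^2$ and $\mathcal S^*:L^2\to L^\infty$ are bounded uniformly in $T$ and $R$. We have
$$y-Y=\mathcal S(u-U-r_1),\qquad p+U=\mathcal S^*(y-Y-r_2), \tag{6.1}$$
where
$$r_1=-\frac{N-1}{R+\xi}\,\partial_\xi Y,\qquad r_2=\frac{N-1}{R+\xi}\,\partial_\xi U .$$
Both residuals are $O(\sqrt T/R)=O(\eta^{3/2})$ in $L^2$.

The control $u$ is the projection of $-p$ onto $\mathcal C$. Let $U'$ be the projection of $U$. Since the projection is firmly nonexpansive,
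$$\begin{aligned}\|u-U'\|_2^2&\le-(u-U',p+U)\\&\le-\|\mathcal S(u-U')\|_2^2+C\|u-U'\|_2\big(\|U'-U\|_2+\eta^{3/2}\big).\end{aligned}$$
This bounds $\|u-U\|_2$, and (6.1) concludes. ■

Put $\zeta=\xi/\sqrt2$, $\lambda_j=j^2/2$ and $\omega_j=\sqrt{1+\lambda_j^2}$. The Dirichlet eigenfunctions of $-\partial_\xi^2$ are $e_j=\cos j\zeta$ for odd $j$ and $e_j=\sin j\zeta$ for even $j$.

Our stationary profile is $u^*(\xi)=-\cosh\zeta\cos\zeta$. It satisfies
$$(u^*)''=\sinh\zeta\sin\zeta,\qquad (u^*)''''=-u^*,\qquad u^*(\pm\ell)=0,\qquad (u^*)''(\pm\ell)=-z_d .$$
Moreover $u^*\le0$, $1+u^*=\xi^4/24+O(\xi^8)$, and $1+u^*\ge\kappa\xi^4$ on $[-\ell,\ell]$. Integration by parts gives
$$-u^*=\sum_{j\text{ odd}}\beta_je_j,\qquad \beta_j=\frac8\pi\sinh\Big(\frac\pi2\Big)\frac{(-1)^{(j-1)/2}\,j}{j^4+4}.$$
The final condition will be met by means of the boundary layer
$$\Theta(\xi,\tau)=\sum_{j\text{ odd}}\beta_je^{-\omega_j\tau}e_j(\xi).$$

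LEMMA 6.2 *For all $\tau\ge0$ we have $1+u^*+\Theta\ge\kappa\xi^4$ and $|\Theta|\le1.6$.*

Proof. We have $0<\beta_1<1.2$. Since $\sum_{j\ge3,\ j\text{ odd}}j^{-3}<1/15$, we also have $\sum_{j\ge3}|\beta_j|<\beta_1/3$. This gives $|\Theta|\le1.6$ and
$$\Theta\ge\beta_1e^{-\omega_1\tau}(\cos\zeta-1/3).$$
If $\cos\zeta\ge1/3$, then $\Theta\ge0$. Otherwise, using $\cosh(\pi/2)<2.52$,
$$1+u^*+\Theta\ge1-2.52\cos\zeta-1.2\,(1/3-\cos\zeta)\ge0.16 .\qquad■$$

For $\Psi$ smooth near $(\xi,t)=(0,1)$, define the jet
$$J\Psi=\big(\partial_t^i\partial_\xi^l\Psi(0,1)\big)_{0\le i\le2k,\ 0\le l\le3}\in\mathbb R^{8k+4}.$$

LEMMA 6.3 *There is a linear map $\gamma\mapsto\Psi_\gamma=\sum_jc_j(\gamma)e^{-\omega_jt}e_j(\xi)$, involving finitely many $j$, such that $J\Psi_\gamma=\gamma$ for all $\gamma\in\mathbb R^{8k+4}$.*

Proof. Let $P_0,\dots,P_3$ be polynomials such that $\sum_lP_l(-\partial_t)\partial_\xi^l$ annihilates every $e^{-\omega_jt}e_j$ at $(0,1)$. Then
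$$P_0(\omega_j)=\lambda_jP_2(\omega_j)\ \ (j\text{ odd}),\qquad P_1(\omega_j)=\lambda_jP_3(\omega_j)\ \ (j\text{ even}).$$
Hence $P_l(\omega)^2=(\omega^2-1)P_{l+2}(\omega)^2$ identically, for $l=0,1$. Comparing the parities of the orders of vanishing at $\omega=1$ shows that all $P_l$ are zero. The jets of the modes therefore span $\mathbb R^{8k+4}$. ■

Proof of Theorem 6.2.

**Step 1: approximate solutions.** Let $\gamma^*=J\big((t-1)^{2k}-1\big)$, and let $\mathbb B$ be the closed unit ball centred at $\gamma^*$. Choose $L\ge2$ such that $|\Psi_\gamma|\le1/2$ for $t\ge L$ and $\gamma\in\mathbb B$. For $\gamma\in\mathbb B$ put
$$U_\gamma=u^*+\Theta(\xi,T-t)+\eta\sum_jc_j(\gamma)\big(e^{-\omega_jt}-e^{-\omega_j(2T-t)}\big)e_j,$$
$$Y_\gamma=z_d+\partial_tU_\gamma+\partial_\xi^2U_\gamma .$$
This pair satisfies the hypotheses of Lemma 6.1, because $\omega_j^2-\lambda_j^2=1$, $\beta_j=O(j^{-3})$ and $\omega_j-\lambda_j=O(j^{-2})$. The initial state $Y_\gamma(0)$ is smooth and vanishes on $\Gamma$.

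By Lemma 6.2, for small $\eta$,
$$U_\gamma\le1.7,\qquad U_\gamma-a\ge\kappa\xi^4+\eta(1+\Psi_\gamma)-C\eta e^{-T}. \tag{6.2}$$
So $U_\gamma$ violates the constraints by at most $C\eta$, and only within
$$E=\{|\xi|\le C\eta^{1/4},\ t\le L\}.$$
Its $L^2$ distance to $\mathcal K$ is therefore at most $C\eta^{9/8}$.

**Step 2: a relaxed problem.** Choose $\rho<1/2$ such that $\partial_t^{2k}\Psi_{\gamma^*}(0,t)\ge1$ for $|t-1|\le\rho$. By Taylor's formula,
$$1+\Psi_{\gamma^*}(0,t)\ge\kappa(t-1)^{2k}\qquad\text{for }|t-1|\le\rho .$$
Let $O=\{|\xi|<\rho,\ |t-1|<\rho\}$, and let $O'$ be the concentric square of half the size.

Remove the constraints inside $O$. Let $(u_\gamma,y_\gamma,p_\gamma)$ solve this relaxed problem with initial state $Y_\gamma(0)$. Lemma 6.1 gives
$$\|y_\gamma-Y_\gamma\|_2+\|p_\gamma+U_\gamma\|_\infty\le C\eta^{9/8}. \tag{6.3}$$

In $O$ we have $u_\gamma=-p_\gamma$. There the two differences in (6.3) solve the linear system
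$$(\partial_t+A_R)(y_\gamma-Y_\gamma)=-(p_\gamma+U_\gamma)-r_1,$$
$$(-\partial_t+A_R)(p_\gamma+U_\gamma)=(y_\gamma-Y_\gamma)-r_2,$$
with $r_1,r_2=O(1/R)$ in every $C^n(O)$. Applying interior estimates alternately to the two equations extends (6.3) to every $C^n(O')$.

Write
$$w_\gamma:=-p_\gamma-a=1+u^*+\eta\,\tilde w_\gamma\qquad\text{in }O.$$
The terms coming from the final time are $O(e^{-T})$ in $O$, with all their derivatives. Hence
$$\tilde w_\gamma=1+\Psi_\gamma+O(\eta^{1/8})\quad\text{in }C(\overline O)\text{ and in every }C^n(O'). \tag{6.4}$$

**Step 3: choice of the initial state.** The relaxed problem is strongly convex, so its solution depends continuously on $\gamma$. By the interior estimates, so does $J\tilde w_\gamma$. By (6.4), the continuous map
$$\gamma\mapsto\gamma-J\tilde w_\gamma+J\big((t-1)^{2k}\big)=\gamma^*+O(\eta^{1/8})$$
sends $\mathbb B$ into itself. Brouwer's theorem gives a fixed point $\gamma=\gamma^*+O(\eta^{1/8})$. Dropping the index $\gamma$, we obtain
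$$J\tilde w=J\big((t-1)^{2k}\big). \tag{6.5}$$
We take $\bar g=Y_\gamma(0)$.

**Step 4: the relaxed solution is admissible.** By (6.2) and (6.3), $-p<b$ everywhere. We claim that $w>0$ in $O\setminus\{(0,1)\}$ for small $\eta$.

Since $\tilde w$ is bounded and $1+u^*\ge\kappa\xi^4$, only the strip $|\xi|\le C\eta^{1/4}$ needs checking. In this strip, if $|t-1|\ge\rho/2$, then
$$\tilde w=1+\Psi_{\gamma^*}(0,t)+O(\eta^{1/8})>0 .$$
If $|t-1|<\rho/2$, then (6.4) and (6.5) give
$$\tilde w(0,t)\ge\kappa(t-1)^{2k},\qquad |\partial_\xi^l\tilde w(0,t)|\le C(t-1)^{2k}\quad(0\le l\le3).$$
Taylor's formula in $\xi$ yields
$$(\kappa-C\eta)\,\xi^4+\eta(\kappa-C|\xi|)(t-1)^{2k}\le w\le C\big(\xi^4+(t-1)^{2k}\big). \tag{6.6}$$
This proves the claim. The relaxed solution belongs to $\mathcal K$, so it is the solution $\bar u$ of $(\mathcal P_{\bar g})$. Moreover $\bar u-a=w$ in $O$.

**Step 5: choice of the direction.** By (6.2) and (6.3), the set $\{w\le0\}$ lies in $E$, after enlarging the constant in the definition of $E$. Thus $\bar Z\subset E$, and $\bar\chi=1$ outside $E$.

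Apply Lemma 6.1 with
$$z=0,\qquad \mathcal C=\{v\mid v=\bar\chi v\},\qquad U=-\big(e^{-\omega_1t}-e^{-\omega_1(2T-t)}\big)e_1 .$$
Let $h=Y(0)$, which is a positive multiple of $e_1$. The optimal adjoint state of this problem is $q_{\bar g}[h]$. Also $\operatorname{dist}_{L^2}(U,\mathcal C)\le C|E|^{1/2}\le C\eta^{1/8}$. Therefore
$$q_{\bar g}[h]=-U+O(\eta^{1/8})\quad\text{uniformly}.$$
Since $-U\ge\kappa$ on $E$, we obtain $q_{\bar g}[h]>0$ on $\bar Z$ for small $\eta$.

**Conclusion.** Fix $\eta$ small enough for all the preceding steps; constants may now depend on it. Theorem 3.1 gives $|\bar Z|=0$. By (6.6),
$$\mu(\varepsilon)\ge\kappa\,\varepsilon^{\frac14+\frac1{2k}}\qquad\text{for small }\varepsilon .$$
Proposition 5.1 completes the proof. ■

REMARK 6.1 *We do not know whether the order $9/4$ is attained exactly by a single problem with constant data. The case of a bound equal to zero is not covered by Theorem 5.1, because the set $Z$ then contains the lateral boundary.*
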